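\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[top=1in,left=1.25in,textwidth=6in,textheight=9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{obs}[thm]{Observation}

\newcommand{\rfd}{\textsc{rfd}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\block}[1]{\smallskip\par\noindent\textsl{#1}}

\title{\large On the Forgetting Time of Relative Frequencies with Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{.9\textwidth}{\small
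\textbf{Abstract.}
Many compressors estimate probabilities from integer letter counts, which are multiplied by a factor $c$ and rounded down whenever their sum would exceed a threshold $T$.
We ask how many letters this estimator must read before its state no longer depends on the initial counts.
Fix the alphabet size $N$, the count increment $d$ and a rational $0<c<1$, let $T$ grow, and draw the input from a Markov source of fixed order with transition probabilities bounded away from zero.
An explicit arithmetic condition on $T$ separates two cases.
In the first, forgetting takes at least exponential time.
In the second, it takes time of order $T^3$, with a limit law that does not depend on the source, and the most favorable input needs $\Theta(T^2)$ letters.
For halving with $d=1$ and $N\geq3$ the mean is $(1+o(1))\,T^3/(3N)$.
The initial counts can also decide the code length: for $N=2$ and a known tuning of $T$ and $c$ to the input length $n$, deleting the first letter of an input can raise its code length from $O(\sqrt n\log n)$ to more than $0.72\,n$ bits.
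}
\end{center}

\section{Introduction}

\paragraph{Background.}
An adaptive coder commonly keeps one integer count per letter and halves all counts when their sum reaches a threshold $T$.
Each halving reduces the weight of old letters, so the scheme is often regarded as a cheap substitute for a sliding window of about $T$ letters.
A sliding window forgets completely.
Two copies that start with different contents and read the same $T$ letters end in the same state.
This property allows one to rebuild the model in the middle of a file from the letters just before that position.
The agreement has to be exact, since an arithmetic decoder needs exactly the probabilities that the encoder used.

We ask whether discounted counts forget in this sense, and how fast.
The difficulty is that the counts also decide when the next rescale takes place.
The discount does not damp a difference in this timing.
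Only rounding errors can remove it.

\paragraph{Previous Work.}
Howard and Vitter \cite{hv} analyzed the code length of counts that are rescaled at fixed intervals.
Mattern \cite{rfd} formulated the version in which the sum of the counts triggers the rescale, Algorithm~\rfd.
For suitable parameters he proved redundancy $O(s\sqrt n\log n)$ against piecewise stationary models with $s$ segments, and he pointed out that \rfd{} is a finite state machine.
His later work gives redundancy bounds for exponential smoothing \cite{es,gps}.
All of these results compare an estimator with a competing model.
We know of no bound on the time until two runs of \rfd{} agree.

In the language of automata we ask for the synchronization time of \rfd{} under random input and for the length of its shortest reset word \cite{volkov}.
Gusev \cite{gusev} studied random inputs for two other families of automata.
A large change in compressed size caused by a single edit is called a one-bit catastrophe.
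Lagarde and Perifel \cite{lp} found one for LZ78, and the sensitivity of other dictionary methods has been studied since \cite{afi,bhlz}.
We are not aware of such an example for a frequency-based estimator.

Our analysis borrows several ideas.
Enclosing all runs of a monotone system between two runs is familiar from Propp and Wilson \cite{pw}.
The rotation numbers of contracted rotations were described by Ding and Hemmer and by Bugeaud, and we use the account in \cite{ln}.
Norris and Turner \cite{nt} obtained coalescing Brownian motions as a limit of independent random circle maps.
Zhou \cite{zhou} computed the time at which these motions, started from all points of a circle, have become a single one.
His law is our limit law, and we use his decomposition into disjoint events.
The plan of first reducing all runs to a bounded number follows Newman, Ravishankar and Sun \cite{nrs}.

\paragraph{Our Contribution.}
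We treat every fixed alphabet size $N$, increment $d$ and rational discount $0<c<1$, for large $T$.
The input comes from a Markov source of fixed order whose transition probabilities are bounded away from zero and may change in every step.
We call $T$ \emph{locked} if two explicit integer maps have the same rotation number.

Our first main result is Theorem~\ref{thm:main}.
For locked $T$ the forgetting time is at least exponential in $T$, with high probability.
For all other $T$ it is of order $T^3$, and we determine its limit law and the asymptotics of its mean.
Neither depends on the source.
For halving with $d=1$ the mean is asymptotic to $T^3/(3N)$ if $N\geq3$.
If $N=2$, it is asymptotic to $T^3/12$ for even $T$, whereas every odd $T$ is locked.
For large increments most thresholds are locked (Proposition~\ref{prp:locked}).

Second, no input makes \rfd{} forget in $o(T^2)$ letters, and for unlocked $T$ some input does so in $O(T^2)$ letters (Theorem~\ref{thm:best}).
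Third, we give two one-bit catastrophes for a binary alphabet (Theorem~\ref{thm:cat}).
With halving and a large even $T$, one deletion raises the rate permanently from about $0.918$ to about $1$ bit per letter.
With the tuning of \cite[Example~4.9]{rfd} it raises the code length from $O(\sqrt n\log n)$ to linear in $n$.

The first two results rest on a change of variables under which \rfd{} becomes a monotone system, despite its rounding and its data-dependent rescales.
Section~\ref{sec:prelim} defines the algorithm and the sources.
Section~\ref{sec:clock} introduces the monotone system and studies a single run.
Section~\ref{sec:time} determines the forgetting time, Section~\ref{sec:code} treats code length, and Section~\ref{sec:concl} lists open cases.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The alphabet is $\{1,\dots,N\}$, and $x^n$ stands for $x_1\dots x_n$.
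The \emph{total} of $v\in\Z^N$ is $\tot v:=v_1+\dots+v_N$.
Inequalities, rounding and residues act on vectors coordinatewise, and $v<v'$ means $v\leq v'$ and $v\neq v'$.
We write $\{z\}$ for the fractional part of $z$ and $\log$ for the binary logarithm.
A quantity is \emph{negligible} if it is $O(T^{-j})$ for every $j$.

\paragraph{Algorithm \rfd.}
A \emph{state} is a vector $s$ of $N$ positive integers with $\tot s\leq T$.
In state $s$ letter $x$ has probability $s_x/\tot s$.
After reading $x$ the algorithm does the following \cite{rfd}.
\begin{enumerate}
\item If $\tot s+d>T$, it \emph{rescales}: it replaces $s$ by $\lfloor cs\rfloor$ and then raises every zero count to $1$. The latter operation is the \emph{fixup}.
\item It adds $d$ to $s_x$.
\end{enumerate}
Any state may be the initial state, and the resulting sequence of states is a \emph{run}.
Until the end of Section~\ref{sec:time} we work under these conditions.
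\begin{enumerate}[label=(C\arabic*)]
\item The integers $N\geq2$ and $d\geq1$ and the reduced fraction $c=a/b\in(0,1)$ are fixed.
\item The integer $T$ is sufficiently large. We put $P:=(1-c)T$ and $W:=\lceil T^{1/4}\rceil$.
\item An integer $m_0\geq0$ and $\eps>0$ are fixed. A \emph{source} is a random sequence in which the law of $x_n$, given $x^{n-1}$, depends only on $n$ and the last $m_0$ letters and gives every letter probability at least $\eps$.
\end{enumerate}
Implied constants may depend on $N,d,c,m_0,\eps$, but not on $T$ or on the source.
Given any prefix, the remaining letters of a source form a source again.
A rescale lowers the total by $P+O(1)$, so successive rescales are $P/d+O(1)$ letters apart.

\begin{dfn}
The \emph{forgetting time} $\tau$ of an input is the least $n$ such that the runs from all initial states are in the same state after $x^n$.
If there is no such $n$, then $\tau:=\infty$.
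\end{dfn}

Different states are visible in the predictions.
Suppose that two runs predict alike both before and after a letter that triggers a rescale in neither.
The probability of any other letter is multiplied by $\tot s/(\tot s+d)$, so the runs have the same total and hence the same state.

\paragraph{Sources.}
Call a word \emph{mixed} if any $W$ consecutive letters of it contain every letter at least $b^2$ times.

\begin{lem}\label{lem:source}
There is a constant $\kappa>0$ such that every source has the following properties.
\begin{enumerate}[label=\upshape(\alph*)]
\item Any $m$ given consecutive positions contain every letter at least $b^2$ times, except with probability $O(e^{-\kappa m})$.
\item The vector that counts the letters $1,\dots,N-1$ in $x^m$ modulo $b$ is within total variation distance $O(e^{-\kappa m})$ of uniform.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), each count dominates a binomial variable with parameters $m$ and $\eps$.
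For (b), choose $\Omega(m)$ blocks of $Nb$ positions with $m_0$ further positions on either side of each, and condition on all letters outside the blocks.
The blocks become independent, and each takes any value with probability at least $\eps^{Nb+m_0}$.
A block can realize every residue vector, so the law of its residue vector contains the uniform law as a component of constant weight.
If one block draws from this component, the sum is uniform.
\end{proof}

In particular, the first $T^4$ letters are mixed, except with negligible probability.

\section{Algorithm \rfd{} -- The Rescale Clock}\label{sec:clock}

\paragraph{A Monotone System.}
A \emph{plain run} omits the fixup and allows zero counts.
It will suffice to study plain runs.

\begin{obs}\label{obs:fixup}
On a mixed input a run uses no fixup after the first $W$ letters, and none at all if its initial counts are at least $b$.
Indeed, a count of at least $b$ needs no fixup.
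The last $W$ letters add at least $b^2$ to every count and trigger at most one rescale, which leaves at least $\lfloor cb^2\rfloor\geq b$.
\end{obs}

A \emph{path} is a map $C\colon\Z\to\Z^N$ such that $\tot{C(n)}=n$ and $C(n+1)-C(n)$ is a standard unit vector.
The input defines a path, in which $C(n)$ counts the letters of $x^n$ for $n\geq0$.
For $w\in\Z^N$ put
\begin{equation}\label{eq:F}
\begin{gathered}
 y(w):=T+\tot w,\qquad n(w):=\lfloor y(w)/d\rfloor,\\
 F_C(w):=\big\lceil cw+(1-c)\,d\,C(n(w))\big\rceil .
\end{gathered}
\end{equation}
We call $y(w)$ the \emph{clock} of $w$, and we write $F$ for $F_C$ if $C$ is the path of the input.
For a sequence with $w_{k+1}=F(w_k)$ we abbreviate $y_k:=y(w_k)$, $n_k:=n(w_k)$ and $S_k:=dC(n_k)-w_k$.
Primes refer to a second such sequence.
Note that $w_k$ and the first $n_k$ letters determine $w_{k+1}$, and hence $n_{k+1}$.

\begin{lem}\label{lem:monotone}
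Let $w_0=-s$ and $n_{-1}:=-1$.
For $n_{k-1}<n\leq n_k$ the plain run from $s$ is in state $dC(n)-w_k$ after $n$ letters.
Moreover, $w\leq w'$ implies $F_C(w)\leq F_C(w')$ for every path $C$.
\end{lem}
\begin{proof}
We use induction on $k$.
The total $dn-\tot{w_k}$ first exceeds $T-d$ at $n=n_k$.
The next letter therefore rescales the state $S_k$, and $\lfloor cS_k\rfloor=dC(n_k)-w_{k+1}$ by \eqref{eq:F}.
The second claim holds because $n(\cdot)$, $C$ and rounding are all nondecreasing.
\end{proof}

The \emph{gap} of a pair $w\leq w'$ is $y(w')-y(w)$.
If it is zero, then $w=w'$.
So ordered runs merge as soon as their clocks meet.

We now compute how the clock moves.
We have $\tot{S_k}=T-(y_k\bmod d)$ and
\begin{equation}\label{eq:inc}
 y_{k+1}-y_k=(1-c)\tot{S_k}+\sum_{i\leq N}\{cS_{k,i}\}=P+O(1).
\end{equation}
Let $e_k:=\sum_{i<N}\{cS_{k,i}\}$, which lies between $0$ and $e^*:=(N-1)(1-1/b)$.
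The omitted term lies in $[0,1)$ and $y_{k+1}$ is an integer, so
\begin{equation}\label{eq:f}
 y_{k+1}=f_{e_k}(y_k),\quad\text{where}\quad
 f_e(y):=d\lfloor y/d\rfloor+\big\lceil c\,(y\bmod d)+P+e\big\rceil .
\end{equation}
The value $f_e(y)$ is nondecreasing in $y$ and in $e$, and $f_e(y+d)=f_e(y)+d$.

An \emph{orbit} is a sequence $w_{k+1}=F(w_k)$ in which $y_0\geq0$, the coordinates of $w_0$ are $O(T)$, and $w_0$ depends at most on the first $O(T)$ letters.
The \emph{shift} $(w_{k+1})_{k\geq0}$ of an orbit is an orbit too.
Let $k_0:=\lceil\log^2T\rceil$.

\begin{lem}\label{lem:order}
If two orbits satisfy $y'_0\geq y_0+2dW$ and the first $n'_{k_0}$ letters are mixed, then $w_k\leq w'_k$ for all $k\geq k_0$.
\end{lem}
\begin{proof}
For $k<k_0$ we have $n'_k-n_k\geq W$ by \eqref{eq:inc}.
Thus every coordinate of $(1-c)d\,(C(n'_k)-C(n_k))$ is at least $1$, which outweighs the rounding in \eqref{eq:F}.
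Hence $w_{k+1}-w'_{k+1}\leq c\,(w_k-w'_k)$.
So the coordinates of $w_{k_0}-w'_{k_0}$ are integers smaller than $1$.
Lemma~\ref{lem:monotone} preserves the order afterwards.
\end{proof}

\paragraph{Locked Thresholds.}
The iterates of $f_e$ are eventually periodic modulo $d$.
By monotonicity, two starting points at distance at most $d$ stay at distance at most $d$.
So there are \emph{rotation numbers} $\rho^-\leq\rho^+$ such that, for all $y$ and $k$,
\begin{equation}\label{eq:rho}
 f_0^k(y)=y+k\rho^-+O(1),\qquad f_{e^*}^k(y)=y+k\rho^++O(1).
\end{equation}

\begin{dfn}
Threshold $T$ is \emph{locked} if $\rho^-=\rho^+$, and \emph{unlocked} otherwise.
\end{dfn}

At most $d$ iterations of each map decide which case holds.
Replacing $T$ by $T+db$ adds $(b-a)d$ to every $f_e$, so the answer depends only on $T\bmod db$.

\begin{prp}\label{prp:locked}\leavevmode
\begin{enumerate}[label=\upshape(\alph*)]
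\item For $d=1$, threshold $T$ is locked if and only if $N=2$ and $aT\equiv-1\pmod b$.
\item For $c=1/2$, a multiple $T$ of $2d$ is locked if and only if $N\leq d$.
\item For $d\geq2$, at most $\gamma N\log^2d$ of the $db$ residue classes of $T$ are unlocked, where $\gamma$ depends only on $c$.
\end{enumerate}
\end{prp}
\begin{proof}
(a) The numbers $\rho^-=\lceil P\rceil$ and $\rho^+=\lceil P+e^*\rceil$ agree if and only if $e^*\leq\{cT\}$.

(b) Here $d$ divides $P$ and $f_0(0)=P$, so $\rho^-=P$.
For $0\leq u<d$ we have $f_{e^*}(u)=P+\lceil(u+N-1)/2\rceil$.
If $N\leq d$, this equals $P+u$ at $u=N-1$.
Otherwise it exceeds $P+u$ for every $u$.

(c) In this part constants depend only on $c$.
Let $R(\alpha)$ be the rotation number of the real map $z\mapsto\lfloor z\rfloor+c\{z\}+\alpha$.
Comparison with \eqref{eq:f} gives
\[ d\,R(P/d)\leq\rho^-\leq\rho^+\leq d\,R((P+N)/d). \]
We have $R(\alpha+1)=R(\alpha)+1$.
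By \cite[Theorem~3]{ln}, $R$ takes each reduced value $p/q\in[0,1)$ on a subinterval of $[0,1)$ of length $(1-c)^2c^{q-1}/(1-c^q)$.
These lengths sum to $1$, since Euler's function satisfies $\sum_q\varphi(q)c^q/(1-c^q)=c/(1-c)^2$.
Let $q_0:=\lceil\log d/\log(1/c)\rceil$.
At most $q_0^2$ intervals have $q\leq q_0$, and they miss a length of $O(q_0/d)$.
So the $\alpha$ for which $R$ is not constant on $[\alpha,\alpha+N/d]$ are covered, modulo $1$, by $q_0^2$ arcs of total length $O(q_0^2N/d)$.
As $T$ runs through $db$ consecutive integers, $P/d$ goes $b-a$ times around the circle in steps of $(1-c)/d$.
It hits these arcs $O(q_0^2N)$ times.
\end{proof}

\paragraph{The Ideal Clock.}
Let $r_k:=-w_k\bmod d$ and write $S_k=dQ_k+r_k$, so that $Q_k=C(n_k)-\lceil w_k/d\rceil$.
The \emph{coin} $\xi_k$ consists of the first $N-1$ coordinates of $Q_k$ modulo $b$.
The last $Nb$ letters up to position $n_k$ can give it any value.
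By Lemma~\ref{lem:source}(b), a long stretch of random letters before that position makes it almost uniform.

The vector $r_k$ determines $y_k\bmod d$ and hence $\tot{S_k}$.
So $r_k$ and $\xi_k$ determine $S_k\bmod db$.
They thereby determine $e_k$, the increment $y_{k+1}-y_k-P$ and $r_{k+1}=\lfloor cS_k\rfloor\bmod d$.
These rules depend on $T$ only through $T\bmod db$.
The \emph{ideal clock} is the Markov chain $(y_k,r_k)$ that they produce from a fixed start and independent uniform coins.

\begin{lem}\label{lem:ideal}
Let $k_1:=\lceil\log d\rceil$. From any start the ideal clock has these properties.
\begin{enumerate}[label=\upshape(\alph*)]
\item The variables $y_{k_1},e_{k_1},e_{k_1+1},\dots$ are independent. For $k\geq k_1$ the variable $e_k$ is a sum of $N-1$ independent variables that are uniform on $\{0,\frac1b,\dots,\frac{b-1}b\}$.
\item There are $\mu$, $\sigma\geq0$ and a function $h$ such that $M_k:=y_k-k\mu+h(r_k)$ is a martingale with bounded increments and $\E(M_k-M_0)^2=k\sigma^2+o(k)$. As $m\to\infty$, the process $(M_{\lfloor mt\rfloor}-M_0)/\sqrt m$ converges in law to $\sigma$ times a standard Brownian motion. The objects $\mu-P$, $\sigma$ and $h$ do not depend on the start, and they depend on $T$ only through $T\bmod db$.
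\item If $T$ is unlocked, then $\sigma>0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The first $N-1$ coordinates evolve independently of each other.
Fix one and drop its index.
Let $d_0$ be the largest divisor of $d$ whose prime factors all divide $b$, and let $d_{k+1}:=d_k/\gcd(d_k,b)$.
Given the earlier coins, $S_k\bmod bd_0$ is uniform on the $b$ residues congruent to $r_k$ modulo $d_0$, because $d/d_0$ is coprime to $b$.

We claim that, given only the digits $S_j\bmod b$ for $j<k$, the residue $S_k\bmod bd_0$ is uniform on a coset of the multiples of $d_k$.
This holds for $k=0$.
If it holds for $k$ and we also condition on $S_k\bmod b$, we obtain a coset of the multiples of $\operatorname{lcm}(d_k,b)=bd_{k+1}$.
Since $a$ is coprime to $d_0$, the residue $r_{k+1}\equiv\lfloor aS_k/b\rfloor\pmod{d_0}$ is then uniform on a coset of the multiples of $d_{k+1}$.
The next coin gives the claim for $k+1$.

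For $k\geq k_1$ we have $d_k=1$, so digit $k$ is uniform and independent of the earlier digits.
Part (a) follows from \eqref{eq:f}.

(b) By (a), clocks with two different starts can be coupled so that they share $e_k$ for $k\geq k_1$.
The maps $f_e$ are monotone and commute with adding $d$, so the two displacements $y_k-y_0$ then differ by $O(1)$ for all $k$.
Let $A_k(r)$ be the mean displacement from $r_0=r$.
It depends on $r$ only up to $O(1)$, and the Markov property gives $A_{k+j}=A_k+A_j+O(1)$.
Hence $A_k=k\mu+O(1)$ for some $\mu$.
Let $h$ be a limit point of the Ces\`aro means of $A_k-k\mu$.
From $A_{k+1}(r)=A_1(r)+\E A_k(r_1)$ we get $h(r)=A_1(r)-\mu+\E h(r_1)$, so $M_k$ is a martingale.

The conditional variance of $M_{k+1}-M_k$ is a function $v(r_k)$ of a finite Markov chain.
Its time average converges almost surely to the stationary mean of $v$ in the recurrent class that the chain enters.
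By the coupling, all recurrent classes have the same mean, which we call $\sigma^2$.
The functional central limit theorem for martingales \cite[Chapter~4]{hh} completes the proof of (b).

(c) Suppose that $\sigma=0$ and start from a recurrent $r_0$.
Then $M_k$ is constant, so $y_k-k\mu$ is bounded.
By (a), any finite number of the $e_k$ with $k\geq k_1$ are all $0$ with positive probability, and likewise all $e^*$.
Now \eqref{eq:rho} gives $\rho^-=\mu=\rho^+$.
\end{proof}

\section{Forgetting Time Analysis}\label{sec:time}

\paragraph{Runs with Nearby Clocks.}
Runs whose rescales are far apart receive almost independent coins.
When the rescales are close, the coins are correlated, and two runs might conceivably stay close forever without merging.
We first exclude this.

\begin{lem}\label{lem:merge}
Let $T$ be unlocked and $w\leq w'$.
Some composition of maps $F_C$, each with a path of its own, sends $w$ and $w'$ to the same vector.
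The least number $\lambda(w,w')$ of maps in such a composition is unchanged if we add the same element of $d\Z^N$ to both vectors.
It is bounded in terms of the gap, uniformly in $T$.
\end{lem}
\begin{proof}
For $z\in\Z^N$ the path $C'(n):=C(n-\tot z)+z$ satisfies
\begin{equation}\label{eq:translate}
 F_{C'}(w+dz)=F_C(w)+dz .
\end{equation}
Call a chain $v_1<\dots<v_m$ \emph{rigid} if every composition is injective on it.
By monotonicity it suffices to test neighbors.
Images of rigid chains under compositions are rigid, and by \eqref{eq:translate} so are translates by $d\Z^N$.

\block{Rigid chains are short.}
While an ordered pair has gap at least $dNb$, its two positions $n(\cdot)$ are at least $Nb$ apart.
So a suitable path gives its two members any coins we like.
By Lemma~\ref{lem:ideal}(a) we can prescribe the coins so that, for $k\geq k_1$, the lower member has $e_k=e^*$ and the upper member has $e_k=0$.
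Since $\rho^+>\rho^-$, the gap must fall below $dNb$.
Apply this to $v_1$ and $v_m$.
In a rigid chain their gap stays at least $m-1$, so $m\leq dNb$.

\block{Rigid chains can be joined.}
Take a rigid chain of maximal size $m$ and choose $z$ with $v_m<v_1+dz$.
The chain and its translate by $dz$ form a chain of size $2m$, which is not rigid.
So some composition identifies two neighbors, and these can only be $v_m$ and $v_1+dz$.
The image is a chain of size $2m-1$ in which any two neighbors belong to a common rigid chain.
It is therefore rigid, and $2m-1\leq m$ gives $m=1$.
This proves the first claim.

\block{Uniformity.}
Invariance under translation follows from \eqref{eq:translate}.
If we replace $T$ by $T+db$ and $C$ by $C'$ with $z=(b,0,\dots,0)$, then $F_C$ changes by the constant $(1-c)dz\in d\Z^N$.
So $\lambda$ depends only on $T\bmod db$, $w\bmod d$ and $w'-w$.
For a given gap there are finitely many cases.
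\end{proof}

\begin{lem}\label{lem:absorb}
Let $T$ be unlocked and let $w_0\leq w'_0$ be fixed vectors with gap $g$.
Condition a source on any prefix of length at most $n(w_0)-W$.
For $1\leq k\leq T^2$ the iterates under $F$ satisfy $\Pr[w_k\neq w'_k]=O(g/\sqrt k)$.
\end{lem}
\begin{proof}
Let $g_j\geq0$ be the gap after $j$ iterations and let $B:=(1-c)\sqrt k/2\leq P/2$.
We may assume that $1\leq g<B$ and that $k$ exceeds a large constant.
Let $\F_j$ be the information in the first $n'_{j-1}$ letters, or in the given prefix if $j=0$.
It determines $w_j$ and $w'_j$.
While $g_j\leq B+O(1)$, at least $W$ further letters are read up to position $n_j$.
So each of the coins $\xi_j$ and $\xi'_j$, taken alone, is uniform given $\F_j$ up to a negligible error.
Hence
\[ X_j:=g_j+h(r'_j)-h(r_j)=g_j+O(1) \]
has bounded increments and negligible drift.
The drift changes all expectations below by negligible amounts, and we treat $X_j$ as a martingale.
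We claim that there are constants $J$, $\Delta$ and $\delta>0$ with
\begin{align}
 \E[(X_{j+J}-X_j)^2\mid\F_j]&\geq1 &&\text{if }\Delta\leq g_j<B,\label{eq:far}\\
 \Pr[g_{j+J}=0\mid\F_j]&\geq\delta &&\text{if }g_j<\Delta.\label{eq:near}
\end{align}

\block{Large gaps.}
As $\sigma>0$, there is $J_1$ such that the ideal clock has $\E(M_{J_1}-M_0)^2\geq2$ from every start.
If $\Delta\leq g_j<B$, the positions $n_j<n'_j<n_{j+1}<\dots<n'_{j+J_1-1}$ are at least $\Delta/d-O(J_1)$ apart.
Each of them, and the vector it belongs to, is determined by the letters up to the preceding one.
By Lemma~\ref{lem:source}(b) the $2J_1$ coins are as close as we wish to independent uniform coins, once $\Delta$ and $T$ are large.
For independent coins the second moment of $X_{j+J_1}-X_j$ is at least $4$.
We fix $\Delta$ so that the true value is at least $2$.
Then \eqref{eq:far} holds for every constant $J\geq J_1$.

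\block{Small gaps.}
Let $w_j\neq w'_j$, and let $C^*$ be the first path of a shortest composition that merges them.
With probability at least $(b^{1-N}-o(1))\,\eps^{g_j+1}$ the input has $C(n_j)\equiv C^*(n_j)\pmod b$ and follows the steps of $C^*$ from $n_j$ to $n'_j$.
Then $C-C^*$ has the same value $bz$ at both positions, so $F$ and $F_{C^*}$ differ by $(b-a)dz$ on both vectors.
Thus $\lambda$ drops by one.
The gap changes by $O(1)$ per iteration, so Lemma~\ref{lem:merge} gives \eqref{eq:near} for suitable $J\geq J_1$ and $\delta$.

\block{Combination.}
Let $\theta$ be the first multiple of $J$ with $g_\theta=0$, $g_\theta\geq B$ or $\theta>k-J$.
Optional stopping gives $\E g_\theta=O(g)$.
Hence $\Pr[g_\theta\geq B]=O(g/B)$ and $\E X_\theta^2=O(Bg)$.
Consider the multiples $j$ of $J$ below $\theta$.
By \eqref{eq:far} the expected number with $g_j\geq\Delta$ is $O(Bg)$.
By \eqref{eq:near} the expected number of the others is at most $1/\delta$.
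So $\Pr[\theta>k-J]=O(Bg/k)$.
Both probabilities are $O(g/\sqrt k)$.
\end{proof}

We can now drop the assumption that the two vectors are ordered.

\begin{cor}\label{cor:close}
Let $T$ be unlocked and $T\leq k\leq T^2$. For every source:
\begin{enumerate}[label=\upshape(\alph*)]
\item Two orbits with $|y'_0-y_0|\leq g$ satisfy $\Pr[w_k\neq w'_k]=O((g+W)/\sqrt k)$.
\item After $9NkT$ letters, the plain runs from all initial states occupy $O(T/\sqrt k)$ states in expectation.
\end{enumerate}
\end{cor}
\begin{proof}
(a) We may assume that $g\leq P/8$ is an integer.
Start a third orbit by adding $g+2dW$ to one coordinate of $w_0$.
By Lemma~\ref{lem:order} it lies above both orbits after $k_0$ iterations, except with negligible probability.
Both gaps are at most $2g+O(W)$.
Condition on the letters up to position $n''_{k_0-1}$ of the third orbit, and apply Lemma~\ref{lem:absorb} to both pairs.

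(b) Sort $\nu$ given states by their totals and apply (a) to neighbors.
The differences of the totals sum to at most $T$.
Since $n_k\leq2kT$, the expected number of states after $2kT$ letters is at most
\[ 1+O\big((T+\nu W)/\sqrt k\big)=O(T/\sqrt k)+O(T^{-1/4})\,\nu . \]
Begin with $\nu\leq(T+1)^N$ and repeat this $4N+1$ times.
\end{proof}

\paragraph{First Main Result.}
Consider a Brownian motion with variance $2$ per unit time that starts at $\alpha\in(0,1)$.
Let $G(\alpha,t)$ be the probability that it first leaves $(0,1)$ at $1$ and does so by time $t$.
This function solves $G_t=G_{\alpha\alpha}$, and separation of variables gives
\begin{align*}
 G(\alpha,t)&=\alpha+\frac2\pi\sum_{j\geq1}\frac{(-1)^j}j\sin(j\pi\alpha)\,e^{-j^2\pi^2t},\\
 K(t)&:=\lim_{\alpha\to0}\frac{G(\alpha,t)}\alpha=1+2\sum_{j\geq1}(-1)^je^{-j^2\pi^2t}.
\end{align*}
Since $G_t\geq0$, the function $G$ is convex in $\alpha$.
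As $G(0,t)=0$, we obtain
\begin{equation}\label{eq:convex}
 G(\alpha,t)\geq\alpha K(t).
\end{equation}

\begin{lem}\label{lem:pair}
Let $T\to\infty$ in an unlocked residue class modulo $db$.
Fix $t>0$ and $0<\alpha<1$, and let $k:=\lfloor tP^2/\sigma^2\rfloor$.
For any sources, two orbits with $y'_0-y_0=\alpha P+o(T)$ satisfy $\Pr[w'_k=w_{k+1}]\to G(\alpha,t)$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:order} we have $w_j\leq w'_j\leq w_{j+1}$ for $j\geq k_0$, except with negligible probability.
Let $\theta$ be the first $j\geq k_0$ at which $y'_j-y_j$ lies outside $[2dW,P-2dW]$.
Before $\theta$ the positions $n_j<n'_j<n_{j+1}<\dots$ are at least $W$ apart.
As in the proof of \eqref{eq:far}, the coins with $k_0\leq j<\min\{\theta,k\}$ can be coupled with independent uniform coins, now with negligible error.
By Lemma~\ref{lem:ideal}(b), the time $\theta\sigma^2/P^2$ and the side of exit converge, up to time $t$, to those of the Brownian motion above.
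Its exit time has no atoms.

At time $\theta$ one of the pairs $(w_\theta,w'_\theta)$ and $(w'_\theta,w_{\theta+1})$ has gap $O(W)$.
This pair is determined by a prefix that ends $P/d-O(W)$ letters before its positions $n(\cdot)$.
By Lemma~\ref{lem:absorb} it merges within $T=o(k)$ further iterations with probability $1-o(1)$.
If the second pair merges by iteration $k$, then $w'_k=w_{k+1}$.
If the first pair merges, then $w'_k\neq w_{k+1}$, since otherwise $w_j=w_{j+1}$ for large $j$, contrary to \eqref{eq:inc}.
Finally, $\theta>k$ also implies $w'_k\neq w_{k+1}$.
\end{proof}

\begin{thm}\label{thm:main}
Assume {\upshape(C1)--(C3)}.
\begin{enumerate}[label=\upshape(\alph*)]
\item There is a constant $\beta>0$ such that $\Pr[\tau\leq e^{\beta T}]\leq e^{-\beta T}$ for every locked $T$ and every source.
\item For unlocked $T$ let $\Lambda:=(1-c)^3T^3/(d\sigma^2)$, with $\sigma$ from Lemma~\ref{lem:ideal}. As $T\to\infty$ through unlocked values, we have for each $t>0$, uniformly over all sources,
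\[
 \Pr[\tau\leq t\Lambda]\to1+2\sum_{j\geq1}(-1)^je^{-j^2\pi^2t}
 \qquad\text{and}\qquad
 \frac{\E\,\tau}{\Lambda}\to\frac16 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) Take two initial states with counts at least $b$ and clocks $0$ and $\lfloor P/2\rfloor$.
A fixup requires $\lfloor P/(2d)\rfloor$ consecutive letters in which some letter occurs fewer than $b$ times.
For small $\beta$ this happens within $e^{\beta T}$ letters with probability at most $e^{-\beta T}$, by Lemma~\ref{lem:source}(a).
Without fixups, \eqref{eq:f} and \eqref{eq:rho} give $y_k=k\rho+O(1)$ and $y'_j=P/2+j\rho+O(1)$, where $\rho:=\rho^-=\rho^+=P+O(1)$.
So $w_k\neq w'_j$ for all $k$ and $j$, and by Lemma~\ref{lem:monotone} the states differ.

(b) It suffices to treat one residue class modulo $db$, with an arbitrary source for each~$T$.

\block{Finitely many runs.}
Consider $m\geq2$ plain runs with initial clocks $\alpha_iP+o(T)$, where $0\leq\alpha_1<\dots<\alpha_m<1$, and let $\alpha_{m+1}:=\alpha_1+1$.
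We claim that
\begin{equation}\label{eq:finite}
 \Pr[\text{the runs agree after $\lfloor t\Lambda\rfloor$ letters}]\to\sum_{i=1}^mG(\alpha_{i+1}-\alpha_i,t).
\end{equation}
Let $v_{mj+i}$ be vector number $j$ of orbit $i$, so that $v_{l+m}=F(v_l)$.
By Lemma~\ref{lem:order} we may assume that $v_l$ is nondecreasing for $l>mk_0$.
With $k$ from Lemma~\ref{lem:pair} and $1\leq i\leq m$, let $\mathcal E_i$ be the event $v_{mk+i+1}=v_{mk+i+m}$.
Its probability tends to the $i$-th summand.
(For $i=m$ we apply that lemma to orbit $m$ and the shift of orbit $1$.)

Event $\mathcal E_i$ says that $m$ consecutive terms coincide.
Two such events would give $v_l=v_{l+m}$ for some $l$, so the events are disjoint.
If one of them occurs, the runs agree once all have passed their position $n_{k+1}$.
Conversely, suppose that the runs agree before any has passed its position $n_k$.
Then $m$ terms with indices at most $mk+m$ coincide, one from each orbit.
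Apply $F$ until the least index lies in $[mk+2,mk+m+1]$.
By monotonicity some $\mathcal E_i$ occurs.
All positions $n_k$ and $n_{k+1}$ equal $t\Lambda+O(T^2)$ and $G$ is continuous in $t$, so \eqref{eq:finite} follows.

\block{Upper bound on the probability.}
Choose $\alpha_i=(i-1)/m$ and initial counts of at least $b$.
Observation~\ref{obs:fixup} and \eqref{eq:finite} give $\limsup\Pr[\tau\leq t\Lambda]\leq mG(1/m,t)$.
This tends to $K(t)$ as $m\to\infty$.

\block{Lower bound on the probability.}
Fix $m$.
We first show that any $m$ plain runs with initial clocks in $[0,P+O(1)]$ agree after $\lfloor t\Lambda\rfloor$ letters with probability at least $K(t)-o(1)$, uniformly in the runs and the source.
By passing to a subsequence we may assume that each ratio $y_0/P$ converges.
We add two runs with clocks $0$ and $\lfloor P/2\rfloor$.
Apply Corollary~\ref{cor:close}(a) with $k$ a small constant multiple of $T^2$.
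With probability $1-o(1)$, runs with the same limit merge in time, and runs with limit $1$ merge with the shift of the run with clock $0$.
Now apply \eqref{eq:finite} and \eqref{eq:convex} to one run for each limit in $[0,1)$.

Next consider all runs of \rfd{} and fix $0<\eta<1$.
By Observation~\ref{obs:fixup} we may treat them as plain after $W$ letters.
We use Corollary~\ref{cor:close}(b) with $k=\lfloor\eta T^2\rfloor$ and Markov's inequality.
After $10N\eta T^3$ letters at most $m$ states remain with probability at least $1-\eta$, where $m$ depends on $\eta$ but not on $T$.
All runs have rescaled by then, so their totals are at least $cT-O(1)$.
Viewed as new initial states, the remaining states thus have clocks in $[0,P+O(1)]$.
Hence
\[ \liminf\Pr[\tau\leq t\Lambda+10N\eta T^3]\geq K(t)-\eta . \]
Since $\Lambda=\Theta(T^3)$ and $K$ is continuous, the limit law follows.

\block{The mean.}
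As $K(1)>1/2$, for large $T$ every source has $\Pr[\tau>\Lambda]\leq1/2$.
If any block of the input sends all states to one, then all runs agree at the end of this block.
So $\Pr[\tau>j\lceil\Lambda\rceil]\leq2^{-j}$, and $\tau/\Lambda$ is uniformly integrable.
Its mean therefore tends to
\[ \int_0^\infty(1-K(t))\,dt=\frac2{\pi^2}\sum_{j\geq1}\frac{(-1)^{j+1}}{j^2}=\frac16 .\qedhere \]
\end{proof}

\paragraph{Influence of the Parameters.}
The exponent $3$ has a simple interpretation.
Rounding moves the clock by a random amount of order $1$ per rescale.
It takes about $T^2$ such moves to cover a distance of order $T$, and each move uses about $T$ letters.
The source does not appear in the limit, because only the residues of the counts matter.
For $d=1$ the constant has a closed form.

\begin{ex}
Let $d=1$.
The increments \eqref{eq:inc} of the ideal clock are independent.
If $N\geq3$, the $N$ fractional parts in \eqref{eq:inc} are uniform and pairwise independent.
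So $\sigma^2=N(b^2-1)/(12b^2)$ and
\[ \E\,\tau=(1+o(1))\,\frac{2b^2(1-c)^3}{b^2-1}\cdot\frac{T^3}N . \]
For halving the leading term is $T^3/(3N)$.
For halving with $N=2$ and even $T$, the two counts have the same parity at every rescale.
Then $\sigma^2=1/4$ and the leading term is $T^3/12$.
If $T$ is odd, exactly one count is odd, so rounding always loses the same amount and $T$ is locked.
\end{ex}

\paragraph{Second Main Result.}
A well-chosen input can steer the rounding errors instead of leaving them to chance.
This saves one factor of $T$ and no more.

\begin{thm}\label{thm:best}
Assume {\upshape(C1)} and {\upshape(C2)}.
Every input has $\tau=\Omega(T^2)$.
If $T$ is unlocked, some input has $\tau=O(T^2)$.
\end{thm}
\begin{proof}
For the lower bound take two states whose totals differ by $\lfloor P/2\rfloor$.
If their runs agree after $k$ and $j$ rescales, then $|(k-j)P-P/2|=O(k+j+1)$.
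Hence $k+j=\Omega(T)$, which requires $\Omega(T^2)$ letters.

For the upper bound we concatenate three words of length $O(T^2)$.
Each will be mixed even with $\lfloor W/2\rfloor$ in place of $W$, so the concatenation is mixed and Observation~\ref{obs:fixup} applies.
The first and third word are outcomes of the uniform source, for which this requirement fails with negligible probability.

\block{First word.}
By Corollary~\ref{cor:close}(b) with $k=T$, some word of length $W+9NT^2$ leaves $O(\sqrt T)$ states.
Regard them as new initial states.
Their clocks lie in $[0,P+O(1)]$ and avoid some subinterval of $[P/4,3P/4]$ of length $\Omega(\sqrt T)$.
Start two orbits whose clocks $y_0<y'_0$ trisect this interval, up to rounding.

\block{Second word.}
Repeat the pattern $12\dots N$, but use the last $Nb$ letters up to each $n_j$ and $n'_j$ to prescribe the coins.
By Lemma~\ref{lem:ideal}(a) we can achieve $e_j=0$ and $e'_j=e^*$ for $j\geq k_1$.
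Then $y'_j-y_j=y'_0-y_0+j(\rho^+-\rho^-)+O(1)$.
Let $j=\Theta(T)$ be the first index at which this is at least $P-2dW$, and end the word at $n_j$.
The controlled positions are at least $W$ apart, so the word is mixed as required.

For each remaining state, either its orbit or the shift of its orbit has initial clock in $[y'_0+2dW,\,y_1-2dW]$.
By Lemma~\ref{lem:order}, vector number $j$ of this orbit lies between $w'_j$ and $w_{j+1}$.

\block{Third word.}
The pair $w'_j\leq w_{j+1}$ has gap $O(W)$.
By Lemma~\ref{lem:absorb} with $k=T$, a random word of length $O(T^2)$ merges it with probability $1-o(1)$.
By monotonicity it merges everything in between.
\end{proof}

\section{Code Length Analysis}\label{sec:code}

\paragraph{Third Main Result.}
Runs with different clocks can compress the same input very differently.
In this section $N=2$, $d=1$, the initial state is $(1,1)$, and implied constants are absolute.
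Let $\ell(x^n)$ be the sum of the negative logarithms of the probabilities that \rfd{} assigns to the letters of $x^n$.
Let $H$ be the binary entropy function and $\Phi(s):=\tot sH(s_1/\tot s)$.
By Stirling's formula, letters that lead from $s$ to $s'$ without a rescale cost
\begin{equation}\label{eq:cost}
 \log\frac{(\tot{s'}-1)!\,(s_1-1)!\,(s_2-1)!}{(\tot s-1)!\,(s'_1-1)!\,(s'_2-1)!}
 =\Phi(s')-\Phi(s)+O(\log T)
\end{equation}
bits.
A \emph{stretch} consists of the letters that are added to the counts between two rescales, or before the first rescale.
Its first letter may be predicted from the state before the rescale.
This changes the cost by at most $\log T$, so the right-hand side of \eqref{eq:cost} applies to stretches.

\begin{thm}\label{thm:cat}
Let $N=2$ and $d=1$, and start in state $(1,1)$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Let $c=1/2$ and let $T$ be even and large. There is an infinite sequence such that, for all $n$ and with $D:=T^2+(n\log T)/T$,
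\[ \ell(1x^n)=H(1/3)\,n+O(D)\qquad\text{and}\qquad\ell(x^n)=n+O(D). \]
\item Let $n=L^2$ for an integer $L\geq5$, and let $T=L+2$ and $c=2/L$. For the periodic sequence $1^{L-1}2^{L-1}1^{L-1}2^{L-1}\dots$ we have
\[ \ell(1x^n)=O(\sqrt n\log n)\qquad\text{and}\qquad\ell(x^n)=\frac n{2\ln2}+O(\sqrt n\log n). \]
\end{enumerate}
\end{thm}
\begin{proof}
(a) After its first letter, the run on $1x$ is a run on $x$ from state $(2,1)$.
Let its stretches end at positions $n'_k$ of $x$, and those of the run from $(1,1)$ at positions $n_k$.
Then $n_0-n'_0=1$.
At the end of a stretch both counts have the same parity, which we can select through the last letter.
The next stretch has $T/2$ letters if the counts are even, and $T/2+1$ letters if they are odd and at least $3$.

At first we select odd counts at each $n_k$ and even counts at each $n'_k$, and let the other letters alternate.
After $O(T^2)$ letters, which cost $O(T^2)$ bits by \eqref{eq:cost}, we have $n_k-n'_k=\lfloor T/4\rfloor$.
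From then on we select even counts for both runs, which preserves this offset.
We set the other letters in $(n'_k,n'_{k+1}]$ to $1$ for even $k$ and to $2$ for odd $k$.

For either run let $q_k$ be the probability of letter $1$ at the end of stretch $k$, and let $p_k$ be the fraction of ones in the next stretch.
Then $q_{k+1}=(q_k+p_k)/2$, and the next stretch costs $TH(q_{k+1})-\frac T2H(q_k)+O(\log T)$ bits.
For the run on $1x$ the $p_k$ alternate between $0$ and $1$, up to $O(1/T)$.
So the $q_k$ approach the alternating values $1/3$ and $2/3$ geometrically, up to $O(1/T)$.
For the run on $x$ we have $p_k=1/2+O(1/T)$, and the $q_k$ approach $1/2$ in the same sense.
Summing over the stretches proves (a).

(b) A rescale turns a count into $2$ if it is at least $L$, and into $1$ otherwise.
On $1x$ the first stretch is $1^L$, and its rescale gives $(2,1)$.
The next stretch is $2^{L-1}$.
It leads to $(2,L)$, which is rescaled to $(1,2)$.
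By symmetry every later stretch is exactly one block of the input.
There are $O(L)$ stretches, and each costs $O(\log L)$ bits.

On $x$, stretch $0$ is $1^{L-1}2$.
It leads to $(L,2)$, which is rescaled to $(2,1)$.
Stretch $1$ is $2^{L-2}1$.
It leads to $(3,L-1)$, which is rescaled to $(1,1)$.
By induction, for $2\leq k\leq L-1$ stretch $k$ starts in $(1,1)$ and consists of $L-k$ copies of one letter and $k$ copies of the other.
Indeed, for $k\leq L-2$ both final counts are smaller than $L$.
Stretches $0,\dots,L-1$ cover $n-1$ letters, so \eqref{eq:cost} gives
\[ \ell(x^n)=\sum_{k=2}^{L-1}L\,H(k/L)+O(L\log L)=L^2\int_0^1H(z)\,dz+O(L\log L). \]
The integral equals $1/(2\ln2)$.
\end{proof}

The parameters in (b) are those of \cite[Example~4.9]{rfd} with $\gamma=2$.
The result is consistent with the redundancy bound $O(s\sqrt n\log n)$ given there, since the input has about $\sqrt n$ blocks.
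For comparison, deleting the first letter changes at most $T$ predictions of a sliding window of length $T$, however long the input is.

\section{Conclusion}\label{sec:concl}

Algorithm~\rfd{} reduces the weight of old letters within $O(T)$ steps, but the timing of its rescales preserves information about the past for much longer.
For fixed $N$, $d$ and rational $c$, and for the sources of (C3), exact forgetting takes either order $T^3$ letters or at least exponentially many, depending on $T\bmod db$.
On specially chosen inputs this timing changes the code length by a linear amount.

Several cases remain open.
For locked thresholds we have only a lower bound, because forgetting then relies on the fixup.
Our constants assume that $N$, $d$ and $\eps$ are fixed.
If some letters are so rare that their counts stay near $1$, the fixup is used regularly and the source may enter the limit.
For irrational $c$ the ideal clock is no longer driven by a finite Markov chain.
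Finally, we do not know the largest change in rate that one edit can cause under halving with a binary alphabet.
Theorem~\ref{thm:cat} shows that it is at least $1-H(1/3)-o(1)\approx0.08$ bits per letter for $d=1$ and large even $T$.

\end{document}
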